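# The Sudocode Staircase – How Many Measurements Sudo-Decoding Needs, With or Without Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sudocodes recover a $K$-sparse signal $x\in\mathbb R^N$ with distinct subset sums from $O(K\log N)$ zero–one measurements. Their decoder looks for measurements that vanish or match. We determine how far a better choice of measurements can take this decoder. Fix an integer $r\ge2$, let $K^{r-1}\ll N\ll K^r$, and let the support be uniformly random. Then $(r+o(1))K$ measurements are necessary and sufficient. For $K=N^\theta$ with $1/\theta$ not an integer, the optimal oversampling factor is therefore the staircase $\lceil1/\theta\rceil$. The lower bound holds for every zero–one matrix, sparse or dense. It holds even when each row is chosen with feedback on the matches found so far. It also extends to computationally unbounded decoders that only compare residual measurements and subtract the coefficients they have located. The bound is attained without feedback by a matrix with $O(1)$ ones per column, which can be decoded in $O(K\log K)$ operations after signal-independent preprocessing.**

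## I. Introduction

Consider a signal $x\in\mathbb R^N$ with $K\ll N$ non-zero values, observed through $y=\Phi x$, where $\Phi$ is an $M\times N$ matrix of zeros and ones. Sarvotham, Baron and Baraniuk [1] observed that decoding is simple when the non-zero values have distinct subset sums. A zero measurement clears every coefficient in its row. Two equal measurements clear every coefficient on which their rows differ. Each recovered value is subtracted, which may set off an avalanche of further matches. With random rows and a short second phase of dense measurements, their *sudocodes* use $M=O(K\log N)$. They also suggest improving the scheme through feedback from the decoder.

In this paper we find the limit of such improvements. Let $r\ge2$ be a fixed integer, and suppose that $N/K^{r-1}\to\infty$ and $N/K^r\to0$. For a uniformly random support, the least number of measurements with which the sudo-decoder succeeds is
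$$M=(r+o(1))K .$$
Thus $K=N^{0.51}$ requires $2K$ measurements asymptotically, $K=N^{0.49}$ requires $3K$, and $K=N^{0.3}$ requires $4K$. Feedback of the decoder's matches and resolved indices does not change these numbers.

The staircase has a simple explanation. A group of $a$ equal measurements is one of about $K^a$ possible groups, so it can single out one of $N$ positions only if $a\ge r$. One expects each measurement to serve a single coefficient, which gives $rK$.

This explanation is not a proof. Information also reaches the decoder through the *times* at which rows become equal, and through matches between rows that still contain many non-zeros. A dense or adaptive design might use these channels to share one measurement among several coefficients. Our main result, Theorem 1, shows that such sharing cannot lower the oversampling factor. Its proof replays the entire decoding run from a short record, in which the timing costs only $O(K)$ bits.

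The failure below the threshold is severe. With $(r-\epsilon)K$ measurements, $\Omega(N/K^{r-2})$ coefficients remain unresolved with probability at least $1-e^{-K}$. This is far more than a second phase of $O(K)$ measurements can handle. Above the threshold, a non-adaptive matrix with bounded column weight suffices, and no second phase is needed (Theorem 2).

## II. Related work

The sudo-decoder is essentially the second verification decoder of Luby and Mitzenmacher [2], as Zhang and Pfister pointed out [3]. They showed that regular sparse graphs give a constant oversampling factor. In particular, $3K$ measurements suffice when $N\to\infty$ first and $K/N\to0$ afterwards. Eftekhari et al. computed thresholds at constant $K/N$ for regular [4] and irregular [5] ensembles, and Kudekar and Pfister studied spatially coupled ensembles [6].

These works analyze particular ensembles at linear sparsity. In the limit considered in [3], our results give the optimal factor 2 over all zero–one matrices. They also show that a bounded factor cannot persist across all polynomial sparsity levels. We know of no earlier lower bound for this decoder, valid for all matrices, that determines the oversampling factor.

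Khajehnejad et al. [7] read the index of a coefficient from a group of equal measurements, using $O(K\log N\log\log N)$ structured zero–one rows. Mendoza-Smith and Tanner [8] use $O(K\log(N/K))$ rows of an expander. Their guarantee is stronger than ours in that one matrix serves all signals with distinct subset sums. Adaptive sudocodes were proposed in [9], where the extension to the matching rule was left for future work.

Schemes such as SHO-FA [10] use $O(K)$ measurements by writing the index into non-binary matrix entries and recovering it arithmetically. They lie outside the model studied here.

Our construction uses known tools: the tree analysis of peeling [11], spatial coupling with a potential-function argument [6], [12], [13], and a small clean-up code as in [1], [14]. The lower bound is an encoding argument. Its separators play the role of the branching positions of a PATRICIA trie [15], and its probes are a random sample in the spirit of [16].

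## III. Sudocodes and the peeling game

### A. Setup

Let $S\subseteq[N]$ be the support of $x$, with $|S|=K$. As in [1], distinct subsets of $S$ have distinct sums, and we assume exact arithmetic. We identify row $j$ of $\Phi$ with the set $R_j\subseteq[N]$ of its ones, and we add a free row $R_0=\emptyset$. Two rows *agree on* a set $T$ if $R_j\cap T=R_k\cap T$. Row $j$ *isolates* $i$ in $T$ if $R_j\cap T=\{i\}$. "With high probability" means with probability $1-o(1)$ as $K\to\infty$.

### B. Sudo-decoding

The decoder keeps the set $U$ of unresolved indices, initially $[N]$, and the residuals $y^*(j)=\sum_{i\in R_j\cap U}x_i$. By the subset-sum assumption, $y^*(j)=y^*(k)$ exactly when rows $j$ and $k$ agree on $S\cap U$. *Phase 1* applies two rules until nothing changes.

**Rule 1:** If $y^*(j)=y^*(k)$, resolve every index in $(R_j\triangle R_k)\cap U$ as zero. The case $k=0$ handles zero measurements.

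**Rule 2:** If $R_j\cap U=\{i\}$, resolve $x_i=y^*(j)$.

Together these rules include the intersection rule of [1]. A rule that can resolve an index remains able to do so as $U$ shrinks, so the final $U$ does not depend on the schedule. *Phase 2* uses $\widetilde K$ further measurements to solve for the remaining coefficients by matrix inversion. It requires $|U|\le\widetilde K$.

By *feedback* we mean that each new row may depend arbitrarily on the indices resolved so far and on all equalities observed so far among the residuals.

### C. The peeling game

We prove the lower bound in a more generous model. A hidden set $T$ is initially equal to $S$, and only row 0 exists. A player makes moves of two kinds.

**Measure:** Add any row $R\subseteq[N]$.

**Guess:** Name an index $i$ and learn whether $i\in T$. If it is, then $i$ is *found* and is deleted from $T$.

After every move, the player is shown which pairs of rows agree on $T$. The player may use randomness and unlimited computation.

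Phase 1, with or without feedback, is a strategy in this game. It makes at most $K$ guesses, one for each non-zero coefficient that it resolves. Guessing all of $U$ afterwards finds the rest of $S$.

## IV. Analysis of the lower bound

*Theorem 1:* For every integer $s\ge1$ and all $C\ge1$ and $0<\epsilon<1$, there is a constant $A$ with the following property. Let
$$M\le CK,\qquad K\le\ell\le\frac{N}{AK^{s-1}},$$
and let $S$ be a uniformly random $K$-subset of $[N]$. Then any strategy with at most $M$ measurements and at most $\ell$ guesses finds fewer than
$$\frac{M}{s+1}+\epsilon K$$
indices, with probability at least $1-e^{-K}$.

The proof occupies Sections IV-A to IV-D. We charge each row to at most one element of $S$. We then show that elements charged at most $s$ rows can be described too cheaply for a random support to contain many of them.

By conditioning on its randomness, we may assume that the strategy is deterministic. Call $S$ *bad* if at least $M/(s+1)+\epsilon K$ indices are found, and fix a bad $S$. Put
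$$h=\lceil4C/\epsilon\rceil,\qquad\delta=\epsilon/12,\qquad n=\lceil\epsilon K/2\rceil .$$

### A. Hubs and cells

Number the rows in order of creation. For the analysis only, extend the run by guessing the remaining elements of $S$ in increasing order. This orders all of $S$ by time of deletion. Let $T_t$ be the hidden set after $t$ moves. It is a final segment of that order, and it is eventually empty.

For rows that exist at time $t$, write $j\sim_tk$ if they agree on $T_t$. Call the equivalence classes *blocks*. Each block at time $t$ is contained in a block at every later time. Hence any two blocks, taken at any times, are nested or disjoint.

**Hubs:** Among all blocks with more than $h$ rows, the inclusion-minimal ones are disjoint. The *hubs* are row 0 and the earliest row of each of these minimal blocks. They have three properties.

1. There are at most $M/h$ hubs other than row 0.
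2. Every block with more than $h$ rows contains a hub.
3. A hub is alone in its block at the moment of its creation.

The third property holds because the block of a newly created hub lies inside the minimal block of which it is the earliest row.

**Separators:** For each pair of hubs that differ somewhere on $S$, take the last element of $S$ on which they differ. Let $E$ be the set of these elements.

Partition all hubs, whether or not they have been created yet, by agreement on $T_t$. This partition coarsens with time, and it loses a class whenever an element of $E$ is deleted. Therefore $|E|\le M/h\le\epsilon K/4$. Since $T_t$ is a final segment,
$$\text{two hubs that agree on }E\cap T_t\text{ agree on }T_t.\tag{1}$$

**Cells:** A row is *attached* if its block contains a hub. Attached rows stay attached, and all rows are attached at the end.

Suppose that row $j$ is unattached when created, and let $\tau(j)$ be the time at which it becomes attached. By the third property of hubs, move $\tau(j)$ is not a measurement, so it deletes an element of $S$. We *charge* $j$ to that element.

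The *cell* of $j$ is its block at time $\tau(j)-1$. It contains no hub, so it has at most $h$ rows. All of its rows have the same $\tau$ and the same cell. Thus the cells partition the charged rows, and
$$\text{if }j\text{ is unattached at time }t\text{ and }j\sim_tk,\text{ then }j\text{ and }k\text{ share a cell.}\tag{2}$$

### B. Probes

For each non-hub row $j$, consider the first time $t$ at which $j$ exists and some existing hub agrees with it on $E\cap T_t$. Let $u(j)$ be such a hub. Let $\mathcal F$ consist of the pairs $\{j,u(j)\}$ and all pairs of rows that share a cell. Then $|\mathcal F|\le Mh$.

Given a set $P\subseteq S$ and a pair $e\in\mathcal F$, list in order the elements of $S$ on which the two rows differ. Let $X_e$ count those that come after the last listed element of $P$. If no listed element is in $P$, count them all. Then
$$\text{if the rows of }e\text{ agree on }P\cap T_t,\text{ they differ on at most }X_e\text{ elements of }T_t.\tag{3}$$

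Put each element of $S$ into $P$ independently with probability $\delta$. Then $\Pr(X_e\ge a)\le(1-\delta)^a$, so $\mathbb E(1+X_e)\le1/\delta$. By Markov's inequality, some choice of $P$ satisfies
$$|P|\le3\delta K=\frac{\epsilon K}{4},\qquad\sum_{e\in\mathcal F}(1+X_e)\le\frac{3Mh}{\delta}.\tag{4}$$
Fix such a set $P$ of *probes*.

At most $M/(s+1)$ elements of $S$ are charged more than $s$ rows. Since $S$ is bad and $|E\cup P|\le\epsilon K/2$, we can choose a set $D$ of exactly $n$ elements such that each of them

- is found by the strategy before it stops,
- lies outside $E\cup P$, and
- is charged at most $s$ rows.

Let $G=S\setminus D$, and let $W$ be the set of rows charged to elements of $D$. The set $W$ is a union of cells.

Write $j\approx_tk$ if the two rows exist at time $t$ and agree on $G\cap T_t$. This relation is implied by $j\sim_tk$, and it persists at later times. Since $E\subseteq G$, statement (1) shows that $\approx_t$ and $\sim_t$ coincide on hubs.

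The next lemma shows that the cells outside $W$ need not be recorded.

*Lemma 1:* If $j,k\notin W$ are unattached at time $t$ and $j\approx_tk$, then $j$ and $k$ share a cell.

*Proof:* Assume $\tau(j)\le\tau(k)$, and put $t'=\tau(k)>t$. At time $t'$ there are hubs $u,v$ with $j\sim_{t'}u$ and $k\sim_{t'}v$. Then
$$u\approx_{t'}j\approx_{t'}k\approx_{t'}v .$$
Hence $u\sim_{t'}v$, and so $j\sim_{t'}k$.

Let $g$ be the element deleted by move $t'$. Since $k\notin W$, we have $g\in G\cap T_t$, so $j$ and $k$ agree on $g$. Thus $j\sim_{t'-1}k$, which places $j$ in the cell of $k$. □

### C. Replaying the run

The *record* of $S$ consists of

1. the set $G$;
2. the row numbers of the hubs, the row numbers in $W$, and the partition of $W$ into cells;
3. the positions, in the sequence of guesses, of the $n$ guesses that find $D$;
4. a string of at most $3Mh/\delta$ bits, defined in the following proof.

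*Lemma 2:* The bit string can be chosen so that the record determines $S$.

*Proof:* We simulate the strategy. Suppose that everything shown to the player before move $t$ has been reconstructed. Then we can compute move $t$. If it is a measurement, we know the new row. If it is a guess, items 1 and 3 tell us whether it succeeds. We therefore know $G\cap T_t$ and the relation $\approx_t$. It remains to find $\sim_t$.

We maintain a growing list of *watched* pairs of rows. When a pair is first watched, one bit of the string states whether its rows agree on the current hidden set. Afterwards, this status can change only when an index on which the two rows differ is found. We recognize each such move and read one more bit for the pair. Hence the status of every watched pair is always known.

At time $t$ we proceed in two steps.

*Step 1 (attached rows):* For each existing non-hub row $j$ with no watched hub, check whether some hub $u$ satisfies $u\approx_tj$. If so, start watching $\{j,u\}$ for the least such $u$.

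If $j\sim_tv$ for some hub $v$, then $j$ has a watched hub $u$. Moreover $u\approx_tv$, and hence $u\sim_tv$. So $j$ is attached exactly when it has a watched hub and agrees with that hub on $T_t$. Since $\sim_t$ is known on hubs, this determines all attached rows and their blocks.

*Step 2 (unattached rows):* Consider pairs of unattached rows with $j\approx_tk$. Watch such a pair if both rows are outside $W$, or if both lie in the same cell of $W$.

By (2), every pair of unattached rows with $j\sim_tk$ is now watched. This determines the remaining blocks.

We now count the bits. A pair $e$ first watched in Step 2 shares a cell, by Lemma 1 or by construction, so $e\in\mathcal F$. Its rows agree on $P\cap T_t$ because $P\subseteq G$. By (3), it uses at most $1+X_e$ bits.

Next consider a pair $\{j,u\}$ first watched in Step 1 at time $t$. The hub $u$ agrees with $j$ on $E\cap T_t$. By the definition of $u(j)$, so does $u(j)$. By (1), the hubs $u$ and $u(j)$ agree on all of $T_t$. Applying (3) to $e=\{j,u(j)\}$ shows that the pair uses at most $1+X_e$ bits.

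No member of $\mathcal F$ is counted twice, so (4) bounds the length of the string. When the strategy stops, the simulation has identified $D$, and $S=G\cup D$. □

### D. Counting records

*Proof of Theorem 1:* There are $\binom N{K-n}$ choices for item 1 and at most $\binom\ell n$ choices for item 3. After padding, there are at most $2^{3Mh/\delta}$ choices for item 4.

For item 2, we specify three subsets of $[M]$: the hubs other than row 0, the set $W$, and the first rows of the cells in $W$. This gives at most $8^M$ choices. Each other row of $W$ then points to the first row of its cell. Every element of $D$ is charged at most $s$ rows, which form whole cells, so it accounts for at most $s-1$ pointers. There are thus at most $(CK)^{(s-1)n}$ choices of pointers.

Take $A\ge2$, so that $N\ge2K$. Then
$$\frac{\binom N{K-n}}{\binom NK}\le\Big(\frac{2K}N\Big)^n,\qquad\binom\ell n\le\Big(\frac{2e\ell}{\epsilon K}\Big)^n .$$
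By Lemma 2, distinct bad supports have distinct records. With $c_0=C(\ln8+(3h/\delta)\ln2)$, we obtain
$$\Pr(S\text{ is bad})\le e^{c_0K}\Big(\frac{4eC^{s-1}\ell K^{s-1}}{\epsilon N}\Big)^n\le e^{c_0K}\Big(\frac{4eC^{s-1}}{\epsilon A}\Big)^n .$$
Choose $A$ so that the last ratio is at most $e^{-2(c_0+1)/\epsilon}$. Since $n\ge\epsilon K/2$, the probability is at most $e^{-K}$. □

### E. Consequence for sudocodes

*Corollary 1:* Fix an integer $r\ge2$ and $0<\epsilon<1$. Suppose that $N/K^{r-1}\to\infty$ and that the support is uniformly random. Let Phase 1 use at most $(r-\epsilon)K$ zero–one rows, chosen with or without feedback. There is a constant $c=c(r,\epsilon)>0$ such that, for large $K$, at least $cN/K^{r-2}$ coefficients remain unresolved with probability at least $1-e^{-K}$.

*Proof:* Apply Theorem 1 with $s=r-1$, $C=r$, and $\epsilon/r$ in place of $\epsilon$. Take $\ell=\lfloor N/(AK^{r-2})\rfloor$, so that $\ell/K\to\infty$. Since $M/r+\epsilon K/r\le K$, any strategy finds all of $S$ with probability at most $e^{-K}$.

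Consider the strategy that runs Phase 1 and then guesses elements of $U$ until its guesses run out. It finds all of $S$ whenever $|U|\le\ell-K$. For large $K$, we have $\ell-K\ge N/(2AK^{r-2})$. □

## V. A matching construction

### A. Encoding

Fix an integer $r\ge1$ and $0<\epsilon<1$, and put $\rho=r+\epsilon/3$ and $d=r+4$. The constants $p\in(0,1)$ and $B\in\mathbb N$ are chosen below. The columns of $\Phi$ are independent, and the rows come in two groups.

**Main rows:** There are $B$ tables of $m=\lceil\rho K/B\rceil$ rows each. A column picks a uniformly random *level* $a\in[B]$. For each table $b\ge a$, independently with probability $p$, it places a one in a uniformly random row of that table.

**Clean-up rows:** There are $d$ tables of $m'=\lceil\epsilon K/(3d)\rceil$ rows each. A column places a one in a uniformly random row of every such table, independently of its other choices.

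For large $K$ there are at most $(r+\epsilon)K$ rows. Every column has at most $w=B+d$ ones.

### B. Number of measurements

Fix the support $S$. Call $i\in S$ *ambiguous* if some $r$ main rows contain both $i$ and one other common index of $[N]$.

*Lemma 3:* For every $\eta>0$, there are $p$ and $B$ with the following property. Start from $T=S$, and repeatedly delete an index that is isolated in $T$ by at least $r$ main rows. With high probability, at most $\eta K$ indices remain. If $N=o(K^r)$, the same holds when only unambiguous indices may be deleted.

*Proof:* Consider the bipartite graph between $S$ and the main rows, and put $\kappa=p/\rho$. The number of level-$a$ indices in a row of table $b\ge a$ is binomial with mean tending to $\kappa$. A breadth-first exploration of bounded size revisits a vertex with probability $O(1/K)$.

As usual [11], the neighborhood of fixed depth around an index therefore converges in total variation to the following random tree.

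- The root has a uniformly random level.
- An index of level $a$ has a child row in each table $b\ge a$, other than its parent's table, independently with probability $p$.
- A row of table $b$ has an independent $\mathrm{Poisson}(\kappa)$ number of children of each level $a\le b$.

The neighborhoods of two distinct indices converge to independent copies of this tree.

No index is *0-removable*. An index is *$(t+1)$-removable* if at least $r$ of its child rows have only $t$-removable children. If the depth-$2t$ neighborhood of an index is a tree with a $t$-removable root, then induction shows that the process deletes that index.

Let $v_a(t)$ be the probability that a root of level $a$ is not $t$-removable. Let $u_{ab}(t)$ be the same probability for a level-$a$ index whose parent is in table $b$. These probabilities decrease with $t$. Their limits satisfy
$$z_b=\exp\Big(-\kappa\sum_{a\le b}u_{ab}\Big),\qquad v_a=\Pr(Z_a<r),\qquad u_{ab}=\Pr(Z_a-\xi_b<r).$$
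Here the $\xi_b$ are independent $\mathrm{Bernoulli}(pz_b)$ variables, $Z_a=\sum_{b\ge a}\xi_b$, and $Z_{B+1}=0$.

We have $v_a\ge\Pr(\xi_b=0)\,u_{ab}\ge(1-p)u_{ab}$. Put $\lambda=\kappa/(1-p)$ and $Q_b=\lambda\sum_{a\le b}v_a$, with $Q_0=0$. Then $z_b\ge e^{-Q_b}$, and
$$\begin{aligned}
\mathbb E\min(Z_a,r)-\mathbb E\min(Z_{a+1},r)&=pz_a\Pr(Z_{a+1}<r)\\
&\ge p\,v_ae^{-Q_a}\\
&\ge\frac{p}{\lambda e^\lambda}\big(e^{-Q_{a-1}}-e^{-Q_a}\big).
\end{aligned}$$
The last step uses $e^{\lambda v_a}-1\le\lambda v_ae^\lambda$. Summing over $a$ gives
$$r\ge\rho'\big(1-e^{-Q_B}\big),\qquad\text{where }\rho'=\rho(1-p)e^{-\lambda}.$$

Choose $p$ small enough that $\rho'>r$. This choice does not depend on $B$, and it gives
$$\frac1B\sum_av_a=\frac{Q_B}{\lambda B}\le\frac1{\lambda B}\ln\frac{\rho'}{\rho'-r}.$$
Choose $B$ so that the right side is less than $\eta/2$. Then choose $t$ so that $B^{-1}\sum_av_a(t)<\eta/2$. By Chebyshev's inequality and the asymptotic independence of neighborhoods, with high probability all but $3\eta K/4$ indices have a tree neighborhood with a $t$-removable root. This proves the first claim.

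Now let $N=o(K^r)$. A given index is ambiguous with probability at most $\binom BrNm^{-r}=o(1)$. The size of its depth-$2t$ neighborhood has bounded second moment, since each index has at most $B$ rows and each row has at most $\mathrm{Binomial}(K,1/m)$ further indices. By the Cauchy–Schwarz inequality, the expected number of indices within distance $2t$ of an ambiguous index is $o(K)$. With high probability there are fewer than $\eta K/4$ of them. The argument above applies unchanged to all other roots. □

*Lemma 4:* There is $\eta=\eta(r,\epsilon)>0$ with the following property. Let $T_0$ be independent of the clean-up rows, with $|T_0|\le\eta K$. With high probability, every non-empty $T\subseteq T_0$ contains an index isolated in $T$ by at least $r+1$ clean-up rows.

*Proof:* Suppose that a set $T$ of size $q$ has no such index. Then at most $rq$ of its $dq$ ones are alone in their rows, so they occupy at most $(d+r)q/2$ rows. When these ones are exposed in turn, at least $(d-r)q/2=2q$ of them land in an occupied row. Each does so with conditional probability at most $q/m'$.

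The failure probability is therefore at most
$$\sum_{1\le q\le\eta K}\Big(\frac{e\eta K}q\Big)^q2^{dq}\Big(\frac q{m'}\Big)^{2q}\le\sum_{1\le q\le\eta K}\Big(\frac{C_1\eta q}K\Big)^q,$$
where $C_1=9e\,d^22^d/\epsilon^2$. Choose $\eta$ with $C_1\eta^2\le1/2$. Then term $q$ is at most $2^{-q}$, and it tends to zero for each fixed $q$. Hence the sum tends to zero. □

We fix $\eta$ by Lemma 4, and then $p$ and $B$ by Lemma 3.

### C. Recovery and computational complexity

*Theorem 2:* Fix an integer $r\ge2$ and $0<\epsilon<1$, and let $N=o(K^r)$. The random matrix of Section V-A has at most $(r+\epsilon)K$ rows for large $K$, and $O_{r,\epsilon}(1)$ ones per column. For each $K$-sparse signal with distinct subset sums, Phase 1 resolves all coefficients with high probability. After $O(N\log N)$ operations of preprocessing that depend only on $\Phi$, the non-zero coefficients and their indices can be computed in $O(K\log K)$ operations, at unit cost for arithmetic and comparisons.

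*Proof:* We use the following derived rule.

**Rule 3:** If a set $J$ of rows has a common non-zero residual and $\bigcap_{j\in J}R_j=\{i\}$, resolve $x_i$ as that residual.

To derive it, apply Rule 1 to all pairs in $J$. This leaves $i$ as the only unresolved index in these rows, and Rule 2 then resolves it.

The probability that some index of $S$ shares $r+1$ clean-up rows with another index is at most
$$KN\binom d{r+1}(m')^{-(r+1)}=O(N/K^r)=o(1).$$
Let $T_0$ be the set left by the unambiguous deletion process of Lemma 3. It depends only on the main rows. With high probability, no such sharing occurs and the conclusions of Lemmas 3 and 4 both hold.

Apply Rule 3 until it stops, and let $T$ be the unresolved part of $S$. Suppose that $T\not\subseteq T_0$, and take the first index of $T$ deleted by the process of Lemma 3. It is unambiguous and is isolated in $T$ by $r$ main rows, so Rule 3 still applies. This is a contradiction, and hence $T\subseteq T_0$.

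If $T\ne\emptyset$, Lemma 4 supplies $r+1$ clean-up rows to which Rule 3 applies. So $T=\emptyset$, and all residuals vanish. Every column meets a clean-up row, so Rule 1 resolves the remaining coefficients as zero.

For the running time, precompute a sorted table of the row sets $J$ that lie in exactly one column, together with that column. The table has at most $2^wN$ entries.

As in [1], keep the rows in a balanced search tree, grouped by residual. A group with non-zero residual has at most $w$ rows, since its rows contain a common index. All of its subsets can therefore be looked up in $O(\log N)$ operations. Resolving a coefficient moves at most $w$ rows, and only the groups that they join need to be examined again. The total cost is $O((M+K)\log N)=O(K\log K)$. □

### D. The two staircases

Let $M^*(N,K)$ be the least total number of measurements, over both phases, with which a sudocode recovers a signal with uniformly random support with probability at least $1/2$.

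*Corollary 2:* Fix an integer $r\ge2$. If $N/K^{r-1}\to\infty$ and $N/K^r\to0$, then
$$M^*(N,K)=(r+o(1))K,$$
with or without feedback. In particular, if $K=N^{\theta+o(1)}$ with $0<\theta<1$ and $1/\theta\notin\mathbb Z$, then $M^*/K\to\lceil1/\theta\rceil$.

*Proof:* Theorem 2 gives the upper bound, and averaging fixes a matrix. If both phases together use at most $(r-\epsilon)K$ measurements, then $\widetilde K\le rK$. Corollary 1 gives $|U|/K\to\infty$ with high probability, so Phase 2 fails. □

The construction also shows that the number of guesses allowed in Theorem 1 has the right exponent for every $s$.

*Corollary 3:* Fix $\alpha>1$ and a non-integer $c>1$. Let $N=K^{\alpha+o(1)}$ and $M=\lfloor cK\rfloor$. In the peeling game, the least number of guesses needed to find all of a uniformly random support with probability at least $1/2$ is
$$K^{\max\{1,\ \alpha+1-\lfloor c\rfloor\}+o(1)}.$$
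Non-adaptive rows attain this bound.

*Proof:* Put $s=\lfloor c\rfloor$. At least $K$ guesses are needed. Theorem 1, with $\epsilon=1-c/(s+1)$, shows that more than $N/(AK^{s-1})$ are needed as well.

For the upper bound, use Section V-A with $r=s$ and $\epsilon=c-s$. Whenever $s$ rows agree on $T$ and meet $T$, guess all new indices in their intersection. By the first claim of Lemma 3 and by Lemma 4, this finds $S$ with high probability.

Every row set used in this way lies in the column of an element of $S$. There are at most $K\binom ws$ such sets. Each lies in any given other column with probability $O(K^{-s})$. The expected number of guesses is thus $O(K+N/K^{s-1})$, and Markov's inequality completes the proof. □

## VI. Discussion

The factor $\log N$ in the sudocode bound can be replaced by $\lceil\log N/\log K\rceil$ at polynomial sparsity, away from the integer points. No choice of rows does better. Within this model, dense rows, feedback and unlimited computation gain nothing to first order.

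Theorem 1 concerns decoders that compare residuals. It is not an information-theoretic limit on linear measurements. A decoder can escape it by doing more arithmetic, for example by taking ratios [10] or by searching for additive relations among several measurements.

Two limitations remain. At the edge of a step, where $N=\Theta(K^r)$ with $r\ge2$, our bounds place the oversampling factor between $r$ and $r+1$ but do not determine the transition. The results are also asymptotic. We have not optimized the constant $A$ or the column weight, and we make no claim about small problem sizes or noisy measurements.

## References

[1] S. Sarvotham, D. Baron, and R. G. Baraniuk, "Sudocodes – Fast measurement and reconstruction of sparse signals," in *Proc. IEEE ISIT*, 2006.

[2] M. Luby and M. Mitzenmacher, "Verification-based decoding for packet-based low-density parity-check codes," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

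[3] F. Zhang and H. D. Pfister, "Verification decoding of high-rate LDPC codes with applications in compressed sensing," *IEEE Trans. Inform. Theory*, vol. 58, 2012; arXiv:0903.2232.

[4] Y. Eftekhari, A. Heidarzadeh, A. H. Banihashemi, and I. Lambadaris, "Density evolution analysis of node-based verification-based algorithms in compressed sensing," arXiv:1104.0224.

[5] Y. Eftekhari, A. H. Banihashemi, and I. Lambadaris, "Analysis and design of irregular graphs for node-based verification-based recovery algorithms in compressed sensing," arXiv:1204.5136.

[6] S. Kudekar and H. D. Pfister, "The effect of spatial coupling on compressive sensing," arXiv:1010.6020.

[7] M. A. Khajehnejad, J. Yoo, A. Anandkumar, and B. Hassibi, "Summary based structures with improved sublinear recovery for compressed sensing," in *Proc. IEEE ISIT*, 2011; arXiv:1102.5462.

[8] R. Mendoza-Smith and J. Tanner, "Expander $\ell_0$-decoding," arXiv:1508.01256.

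[9] D. Vukobratović and A. Pižurica, contribution on adaptive Sudocodes, in *Proc. iTWIST'14*, arXiv:1410.0719.

[10] M. Bakshi, S. Jaggi, S. Cai, and M. Chen, "SHO-FA: Robust compressive sensing with order-optimal complexity, measurements, and bits," arXiv:1207.2335.

[11] M. Luby, M. Mitzenmacher, and M. A. Shokrollahi, "Analysis of random processes via And-Or tree evaluation," in *Proc. ACM-SIAM SODA*, 1998.

[12] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[13] S. Walzer, "Peeling close to the orientability threshold – Spatial coupling in hashing-based data structures," in *Proc. ACM-SIAM SODA*, 2021.

[14] A. Shokrollahi, "Raptor codes," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[15] D. R. Morrison, "PATRICIA – Practical algorithm to retrieve information coded in alphanumeric," *J. ACM*, vol. 15, 1968.

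[16] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, 1989.
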